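\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.2cm,right=2.2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\D}{{\mathop{}\!\mathrm{d}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\true}{{\operatorname{true}}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{sasu}[thm]{Standing Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\title[A Short Proof of the Neufeld--Sester Bound]{A Short Proof of the Neufeld--Sester Bound for Robust Markov Decision Problems}
\author{Claude}
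\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this note we give a short proof of a theorem of Neufeld and Sester, by which the value of a Lipschitz Markov decision problem exceeds that of its Wasserstein-robust counterpart by at most an explicit multiple of the radius of the ambiguity set. The proof rests on one inequality for the Lipschitz envelope of the non-robust value function. It needs no value iteration, no fixed point theorem, and no optimal policy or worst case kernel. It gives the original constants under fewer assumptions, also for unbounded rewards.

\medskip
\noindent\textbf{Keywords:} Markov Decision Process, Wasserstein Uncertainty, Lipschitz Envelope, Extremal Shift
\end{abstract}

\maketitle

\section{Introduction}

In a Markov decision problem an agent steers a random sequence of states so as to collect the largest expected discounted reward, see \cite{BR,Put}. An agent who has only an estimate of the transition kernel may prefer to judge each policy by its worst performance over all kernels close to that estimate. This leads to robust Markov decision problems, for which we refer to \cite{Iye,NSS,NEG,WKR}.

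Neufeld and Sester \cite[Theorem 3.1]{NS} quantified the cost of this caution. If the ambiguity set is a Wasserstein ball of radius $\varepsilon$ which contains the true kernel, then under Lipschitz assumptions the robust and the true value differ by at most an explicit, dimension-free multiple of $\varepsilon$. Their proof first verifies the hypotheses of the robust dynamic programming principle \cite[Theorem 2.7]{NSS}, which supplies a worst case kernel and the convergence of value iteration. One induction then bounds the Lipschitz constants of the true iterates, and a second one compares them with the worst case iterates. Our goal is to prove the theorem directly from the definition of the two values.

The shortest route to such bounds that we know from the literature has three stages. First, one identifies the value functions as fixed points of Bellman operators. Second, one uses this description to prove that the true value function is Lipschitz continuous, as in Hinderer \cite{Hin}. Third, one inserts it into a perturbation estimate in the tradition of M\"uller \cite{Mul}. A concise version for two fixed kernels and bounded costs is given by Zhou, Song, and Y\"uksel \cite[Theorems 2.1 and 2.4, Section 2.4]{ZSY}. For unbounded costs, Bozkurt, Mahajan, Nayyar, and Ouyang \cite{BMNO} obtain estimates in weighted norms, assuming that both models can be solved by dynamic programming. The third stage is short, but it depends on the first two.

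We show that the first two stages can be omitted. Instead of proving that the true value function is Lipschitz, we pass to its smallest $K$-Lipschitz majorant $w$, which is Lipschitz by definition. For the right $K$, a three-line computation (Lemma~\ref{lem_step}) shows that the near-maximizers in the formula for $w$ provide actions which are good against every measure in the ambiguity set. Summing over time finishes the proof. The only other estimate is a first moment bound, which also shows that the two problems are well defined. We use no result from the theory of Markov decision processes, and from optimal transport only the definition of the distance.

The tools themselves are classical. The formula for $w$ is that of McShane \cite{McS}, also known as the Pasch--Hausdorff envelope. That sup-convolution regularizes subsolutions is familiar from the theory of viscosity solutions \cite{CIL}. Choosing the action with the help of an auxiliary state is the idea behind the extremal shift of Krasovskii and Subbotin \cite{KS}; see \cite{CLSS} for a version based on inf-convolution and \cite{Ave} for continuous-time stochastic games. The final summation is the usual verification argument. Our contribution is to combine these ideas into a proof of the bound of \cite{NS}. Inf-convolutions also occur in a different role, through Wasserstein duality, in the work of Wang and Blanchet \cite{WB}, who prove regularity of robust value functions by value iteration.

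Section~\ref{sec_setting} fixes the setting, Section~\ref{sec_main} states the theorem and shows that its constants are optimal, and Section~\ref{sec_proofs} contains the proof.

\section{Setting}\label{sec_setting}

We work in the model of \cite{NS} and keep its notation.

\subsection{Setting}
Let the state space $\X\subseteq\R^d$ be closed and the action space $A\subseteq\R^m$ be compact, both nonempty, and let $\|\cdot\|$ be the Euclidean norm. Let $(X_t)_{t\in\N_0}$ be the coordinate process on $\X^{\N_0}$. The set $\A$ of policies consists of all sequences $\ab=(a_t)_{t\in\N_0}$ of Borel maps $a_t:\X\to A$.

Fix $q\in\N$ and $\varepsilon>0$. We write $\mathcal{M}_1^q(\X)$ for the Borel probability measures on $\X$ with finite $q$-th moment, and $\mathcal{M}_1(\X):=\mathcal{M}_1^1(\X)$. For $\mu,\nu\in\mathcal{M}_1(\X)$ put
\[
d_{W_q}(\mu,\nu):=\inf_{\pi}\Big(\int_{\X\times\X}\|z-z'\|^q\,\pi(\D z,\D z')\Big)^{1/q}\in[0,\infty],
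\]
where $\pi$ runs through the couplings of $\mu$ and $\nu$. A reference kernel $\widehat{\PP}:\X\times A\to\mathcal{M}_1^q(\X)$ determines the ambiguity sets
\[
\mathcal{P}(x,a):=\big\{\QQ\in\mathcal{M}_1(\X)~\big|~d_{W_q}(\QQ,\widehat{\PP}(x,a))\le\varepsilon\big\},\qquad (x,a)\in\X\times A.
\]
For $x\in\X$ and $\ab\in\A$, let $\mathfrak{P}_{x,\ab}$ be the set of laws $\delta_x\otimes\PP_0\otimes\PP_1\otimes\cdots$ built from Borel kernels $\PP_t$ with $\PP_t(y)\in\mathcal{P}(y,a_t(y))$ for all $y\in\X$ and $t\in\N_0$. Under such a law $X_0=x$, and $\PP_t(X_t)$ is the conditional law of $X_{t+1}$ given $X_0,\dots,X_t$.

\subsection{Problem Formulation and Standing Assumptions}
Fix a discount factor $\alpha\in(0,1)$, a reward function $r:\X\times A\times\X\to\R$, and a true kernel $\PP^\true:\X\times A\to\mathcal{M}_1^q(\X)$.

\begin{sasu}[Reward function]\label{asu_r}
There is $L_r>0$ such that for all $x,x',z,z'\in\X$ and $a,a'\in A$
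\[
|r(x,a,z)-r(x',a',z')|\le L_r\big(\|x-x'\|+\|a-a'\|+\|z-z'\|\big).
\]
\end{sasu}

\begin{sasu}[True kernel]\label{asu_P}
There is $L_P\in[0,1/\alpha)$ such that for all $x,x'\in\X$ and $a,a'\in A$ we have $\PP^\true(x,a)\in\mathcal{P}(x,a)$ and
\[
d_{W_q}\big(\PP^\true(x,a),\PP^\true(x',a')\big)\le L_P\big(\|x-x'\|+\|a-a'\|\big).
\]
\end{sasu}

The kernels $\PP_t(y)=\PP^\true(y,a_t(y))$ define a law $\PP^\true_{x,\ab}\in\mathfrak{P}_{x,\ab}$, under which the policy $\ab$ earns
\[
J(x,\ab):=\E_{\PP^\true_{x,\ab}}\bigg[\sum_{t=0}^\infty\alpha^t r(X_t,a_t(X_t),X_{t+1})\bigg].
\]
The non-robust and the robust value function are
\[
V^\true(x):=\sup_{\ab\in\A}J(x,\ab),\qquad
V(x):=\sup_{\ab\in\A}\,\inf_{\PP\in\mathfrak{P}_{x,\ab}}\E_\PP\bigg[\sum_{t=0}^\infty\alpha^t r(X_t,a_t(X_t),X_{t+1})\bigg].
\]
By Lemma~\ref{lem_growth} below, these quantities are well defined and finite.

\section{Main Result}\label{sec_main}

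The following is \cite[Theorem 3.1]{NS}, with some of its hypotheses removed.

\begin{thm}\label{thm_main}
Under Assumptions~\ref{asu_r} and~\ref{asu_P}, the following holds for every $x_0\in\X$.
\begin{itemize}
\item[(i)] We have
\begin{equation}\label{eq_main}
0\le V^\true(x_0)-V(x_0)\le 2L_r\varepsilon(1+\alpha)\sum_{i=0}^\infty\alpha^i\sum_{j=0}^i L_P^j=\frac{2L_r\varepsilon(1+\alpha)}{(1-\alpha)(1-\alpha L_P)}<\infty.
\end{equation}
\item[(ii)] If $\PP^\true=\widehat{\PP}$, then \eqref{eq_main} holds without the factor $2$.
\end{itemize}
\end{thm}

In \cite{NS} it is also assumed that $\widehat{\PP}$ is continuous and, if $r$ is unbounded, that $q\ge2$, that $\widehat{\PP}$ is Lipschitz, and that $\alpha$ lies below a threshold depending on $\widehat{\PP}$ and $\varepsilon$. These conditions serve the dynamic programming principle, and we do not need them.

\begin{exa}[Optimality of the constants]\label{exa_sharp}
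Linear deterministic models are known to be extremal for related estimates, see \cite[Section 6]{AML}, and they are extremal here as well. Let $\rho=2\varepsilon$ for part (i) and $\rho=\varepsilon$ for part (ii). Take $\X=\R$, $A=\{0\}$, and
\[
r(x,0,z)=L_r(x+z),\qquad \PP^\true(x,0)=\delta_{L_Px},\qquad \widehat{\PP}(x,0)=\delta_{L_Px-\rho+\varepsilon}.
\]
Then $V^\true(0)=0$. The admissible kernel $x\mapsto\delta_{L_Px-\rho}$ produces from $X_0=0$ the path $X_t=-\rho\sum_{j<t}L_P^j$, whose discounted reward is $-L_r\rho(1+\alpha)\sum_{i\ge0}\alpha^i\sum_{j\le i}L_P^j$. Hence the upper bound is attained. If $r$ is truncated at $\pm N$, then all assumptions of \cite{NS} hold and still $V^\true(0)=0$. By monotone convergence along the same path, $V^\true(0)-V(0)$ tends to the upper bound as $N\to\infty$.
\end{exa}

\section{Proof of the main result}\label{sec_proofs}

We treat both parts at once, with $\rho:=2\varepsilon$ in (i) and $\rho:=\varepsilon$ in (ii). Define
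\begin{equation}\label{eq_const}
K:=\frac{L_r(1+L_P)}{1-\alpha L_P},\quad \Lambda:=\frac{L_r(1+\alpha)}{1-\alpha L_P},\qquad\text{so that}\qquad \Lambda=L_r+\alpha K,\quad K=L_r+L_P\Lambda.
\end{equation}
Exchanging the order of summation gives
\begin{equation}\label{eq_series}
\sum_{i=0}^\infty\alpha^i\sum_{j=0}^iL_P^j=\frac{1}{(1-\alpha)(1-\alpha L_P)},
\end{equation}
so the upper bound to be proved is $\Lambda\rho/(1-\alpha)$.

\subsection{Auxiliary Results}
Let $f:\X\to\R$ be $\ell$-Lipschitz. Integrating $f(z)-f(z')$ against a coupling and using Jensen's inequality shows that $|\int f\D\mu-\int f\D\nu|\le\ell\, d_{W_q}(\mu,\nu)$. Applying this along the chain $\PP^\true(x,a)$, $\PP^\true(y,a)$, $\widehat{\PP}(y,a)$, $\QQ$, we get
\begin{equation}\label{eq_transport}
\bigg|\int_\X f\D\PP^\true(x,a)-\int_\X f\D\QQ\bigg|\le\ell\big(L_P\|x-y\|+\rho\big)\qquad\text{for } x,y\in\X,~a\in A,~\QQ\in\mathcal{P}(y,a).
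\end{equation}
The first lemma settles all questions of integrability.

\begin{lem}\label{lem_growth}
There is $C<\infty$ such that for all $x\in\X$, $\ab\in\A$, and $\PP\in\mathfrak{P}_{x,\ab}$
\[
\lim_{t\to\infty}\alpha^t\,\E_\PP\|X_t\|=0\qquad\text{and}\qquad \E_\PP\bigg[\sum_{t=0}^\infty\alpha^t\big|r(X_t,a_t(X_t),X_{t+1})\big|\bigg]\le C+K\|x\|.
\]
\end{lem}

\begin{proof}
Fix $x_*\in\X$. Both $r(x_*,a,x_*)$ and the first moment of $\PP^\true(x_*,a)$ are Lipschitz in $a$, hence bounded on $A$. By Assumption~\ref{asu_r}, and by \eqref{eq_transport} applied at $x_*$ to $f=\|\cdot\|$, there is therefore $c<\infty$ with
\[
|r(y,a,z)|\le c+L_r(\|y\|+\|z\|)\qquad\text{and}\qquad\int_\X\|\cdot\|\D\QQ\le c+L_P\|y\|
\]
for all $y,z\in\X$, $a\in A$, and $\QQ\in\mathcal{P}(y,a)$. Thus $\E_\PP\|X_t\|\le L_P^t\|x\|+c\sum_{j<t}L_P^j$. Both claims now follow from \eqref{eq_series} and $L_r\sum_{t\ge0}\alpha^t(L_P^t+L_P^{t+1})=K$, with $C=c(1+\Lambda)/(1-\alpha)$.
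\end{proof}

Next, we introduce the envelope
\begin{equation}\label{eq_w}
w(y):=\sup_{x\in\X,\ \ab\in\A}\big\{J(x,\ab)-K\|x-y\|\big\},\qquad y\in\X.
\end{equation}
It is the value for an agent at $y$ who may start from any other state by paying $K$ per unit of distance. The choice $x=y$ gives $w\ge V^\true$, and Lemma~\ref{lem_growth} gives $w(y)\le C+K\|y\|$. Being a finite-valued supremum of $K$-Lipschitz functions, $w$ is $K$-Lipschitz. The second lemma says that the agent loses at most $\Lambda\rho$ in one step if she stays at $y$ and plays the action she would have played at $x$, whichever admissible measure governs the transition.

\begin{lem}\label{lem_step}
Let $x,y\in\X$, $\ab\in\A$, and $a:=a_0(x)$. Then every $\QQ\in\mathcal{P}(y,a)$ satisfies
\[
J(x,\ab)-K\|x-y\|\le\int_\X\big(r(y,a,z)+\alpha w(z)\big)\,\QQ(\D z)+\Lambda\rho.
\]
\end{lem}

\begin{proof}
Let $\ab^+:=(a_{t+1})_{t\in\N_0}\in\A$. We first condition on $X_1$, then use $J(\cdot,\ab^+)\le w$ and Assumption~\ref{asu_r}, and finally apply \eqref{eq_transport} to $r(y,a,\cdot)+\alpha w$, which is Lipschitz with constant $L_r+\alpha K=\Lambda$:
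\begin{align*}
J(x,\ab)&=\int_\X\big(r(x,a,z)+\alpha J(z,\ab^+)\big)\,\PP^\true(x,a)(\D z)\\
&\le\int_\X\big(r(y,a,z)+\alpha w(z)\big)\,\PP^\true(x,a)(\D z)+L_r\|x-y\|\\
&\le\int_\X\big(r(y,a,z)+\alpha w(z)\big)\,\QQ(\D z)+(L_r+L_P\Lambda)\|x-y\|+\Lambda\rho.
\end{align*}
By \eqref{eq_const}, the coefficient of $\|x-y\|$ is $K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}
We have $V\le V^\true$ because $\PP^\true_{x,\ab}\in\mathfrak{P}_{x,\ab}$ for all $x$ and $\ab$.

For the upper bound let $\eta>0$. By \eqref{eq_w}, the relatively open sets
\[
U(x,\ab):=\big\{y\in\X~\big|~w(y)<J(x,\ab)-K\|x-y\|+\eta\big\}
\]
cover $\X$. As $\X\subseteq\R^d$ has a countable base, a sequence of them, say $U(x_n,\ab^n)$, $n\in\N$, already covers $\X$. Put $b(y):=a^n_0(x_n)$, where $n$ is the first index with $y\in U(x_n,\ab^n)$. Then $b$ is Borel, so $\bb:=(b,b,\dots)\in\A$, and Lemma~\ref{lem_step} yields
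\[
w(y)\le\int_\X\big(r(y,b(y),z)+\alpha w(z)\big)\,\QQ(\D z)+\Lambda\rho+\eta\qquad\text{for all }y\in\X,~\QQ\in\mathcal{P}(y,b(y)).
\]
Let $\PP=\delta_{x_0}\otimes\PP_0\otimes\PP_1\otimes\cdots\in\mathfrak{P}_{x_0,\bb}$. Choosing $y=X_t$ and $\QQ=\PP_t(X_t)$ and taking expectations, we obtain
\[
\E_\PP\big[w(X_t)\big]-\alpha\,\E_\PP\big[w(X_{t+1})\big]\le\E_\PP\big[r(X_t,b(X_t),X_{t+1})\big]+\Lambda\rho+\eta.
\]
Multiply by $\alpha^t$ and sum over $t\in\N_0$. The left side telescopes to $w(x_0)$, since $w$ is Lipschitz and hence $\alpha^t\E_\PP[w(X_t)]\to0$ by Lemma~\ref{lem_growth}. The same lemma allows us to exchange sum and expectation on the right, so
\begin{equation}\label{eq_final}
V^\true(x_0)\le w(x_0)\le\E_\PP\bigg[\sum_{t=0}^\infty\alpha^t r(X_t,b(X_t),X_{t+1})\bigg]+\frac{\Lambda\rho+\eta}{1-\alpha}.
\end{equation}
The infimum of the expectation over $\PP\in\mathfrak{P}_{x_0,\bb}$ is at most $V(x_0)$. Letting $\eta\downarrow0$ gives $V^\true(x_0)-V(x_0)\le\Lambda\rho/(1-\alpha)$, which proves (i) and (ii). \qed

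\begin{rem}
The ambiguity sets entered only through $\PP^\true(x,a)\in\mathcal{P}(x,a)$ and \eqref{eq_transport}. The bound $\Lambda\rho/(1-\alpha)$ therefore holds for any sets $\mathcal{P}(x,a)$ which contain $\PP^\true(x,a)$ and lie within $d_{W_1}$-distance $\rho$ of it. This covers the autocorrelated setting of \cite[Remark 3.2]{NS}. For $\mathcal{P}(x,a)=\{\PP^\true(x,a)\}$ and $\rho=0$, inequality \eqref{eq_final} shows that $w=V^\true$. Thus the Lipschitz continuity of $V^\true$, which the usual argument has to establish beforehand, is here a consequence.
\end{rem}

\end{document}
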